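# The Price of Convexity in Slice Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice recovery asks for an accurate estimate of every slice of a noisy $m\times m\times n$ tensor whose slices share $r$-dimensional row and column spaces. With enough slices, a spectral algorithm of Farias and Li attains error of order $r^2/m^2$ on each of them. We ask whether any convex penalty can do the same, and answer the question up to universal constants. Let $\gamma$ denote the learning rate of the tensor. Given polynomially many slices, the best convex program has worst-slice error of order $(r^2+\log(1/\gamma))/m^2$. Among penalties invariant under orthogonal mixing of the slices, which include the standard tensor relaxations, the best error is of order $r^2/(\gamma m^2)$. Neither rate improves with more slices. The lower bounds apply to all nonexpansive estimators. The invariant rate is attained by a semidefinite program, and the logarithmic rate by a penalty that limits the shrinkage of each slice.

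## 1 Introduction

Suppose a retailer records purchases, clicks, searches and many other interactions between $m$ customers and $m$ products. Each type of interaction gives a noisy matrix, and all of these matrices reflect the same $r$ latent features of customers and of products. The retailer mainly wants the purchase matrix. A small error on average over the matrices is of little use if much of that error falls on this one.

Farias and Li (2017, 2019) formalized this task as *slice recovery*. Estimating each matrix separately gives error of order $r/m$ per entry. Their slice learning algorithm reduces this to $r^2/m^2$ on every slice, once there are enough slices. They also observed that convex approaches to tensor recovery had no guarantee for individual slices, and these approaches did worse in their experiments.

That comparison involved particular penalties, and a better penalty might close the gap. *This paper determines how well the best convex penalty recovers a slice.* Two features of the usual programs turn out to matter.

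**Convexity:** A convex program removes noise by shrinking, so it shrinks the signal as well. The resulting bias can be small on average and still be large on a few slices.

**Symmetry:** The usual tensor penalties are unchanged when the slices are replaced by orthogonal linear combinations of themselves. The average error has this symmetry, but the worst-slice error does not.

### 1.1 Our Contribution

The answer depends on the learning rate $\gamma\le1$ of Farias and Li, which measures the strength of the weakest latent feature across all slices. For $64r^2/m^2\le\gamma\le10^{-4}$ and $n$ at least a fixed power of $m$, the minimax worst-slice errors have the following orders.

| Class of estimators | Minimax error |
|---|---|
| All estimators | $r^2/m^2$ |
| Convex programs | $\big(r^2+\log(1/\gamma)\big)/m^2$ |
| Mixing-invariant convex programs | $r^2/(\gamma m^2)$ |

The first row is the rate of Farias and Li. The other two are, to our knowledge, new in both directions.

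**Limits of every penalty:** For fixed rank, no convex program stays within a constant factor of slice learning as $\gamma\to0$. At $\gamma=r/m$, no invariant program improves on the order of error obtained by ignoring the side information.

**Matching programs:** We construct convex programs that attain both rates. For the invariant rate, $n\ge\max(m/r,\,r^2/\gamma)$ slices already suffice.

These results concern statistical limits. Only one of our three programs is known to run in polynomial time, and the power of $m$ required for the logarithmic rate is large.

We set up the problem in §2. The lower bounds and related work are in §3. We describe the programs in §4, give their guarantees in §5, and conclude in §6. Proofs are in the Appendix.

## 2 Model and Problem

A tensor $Y\in\mathbb R^{m\times m\times n}$ has slices $Y^1,\dots,Y^n$. Its unfoldings are $Y_{(1)}=[Y^1\cdots Y^n]$ and $Y_{(2)}=[Y^{1\top}\cdots Y^{n\top}]$. The set $\mathrm{Slice}(r)$ consists of the tensors for which both unfoldings have rank at most $r$.

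We write $PYQ$ for the tensor with slices $PY^jQ$, and $P^\perp=I-P$. Projectors are always orthogonal. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The constants $c,C$, and those hidden in $\lesssim$, are universal.

We observe $X=M+\epsilon$. Except in §5.1, the entries of $\epsilon$ are independent standard Gaussians. Following Farias and Li (2017), the slice mean-squared error and the learning rate are

$$\mathrm{SMSE}(\hat M)=\max_j\frac{\mathsf E\|\hat M^j-M^j\|^2}{m^2},\qquad \gamma_M=\frac r{m^2n}\min_{i=1,2}\sigma_r^2(M_{(i)}).$$

Replacing the maximum over $j$ by an average gives the MSE.

Let $\mathcal M(r,\gamma)$ be the set of $M\in\mathrm{Slice}(r)$ with entries in $[-1,1]$ and $\gamma_M\ge\gamma$. The *risk* of an estimator is the supremum of its SMSE over $\mathcal M(r,\gamma)$. Theorem 1 of Farias and Li (2017) bounds the risk of slice learning by

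$$C\left(\frac{r^2}{m^2}+\frac{r^2}{\gamma^2mn}\right).\tag{1}$$

### 2.1 Convex Programs and Mixing

For an orthogonal $n\times n$ matrix $O$, let $O\cdot Y$ be the tensor with slices $\sum_lO_{jl}Y^l$.

**Definition 1.** *A convex program is an estimator*

$$\hat M=\operatorname*{argmin}_Y\ \tfrac12\|X-Y\|^2+f(Y),\tag{2}$$

*where $f$ is a closed proper convex function. The program is invariant if $f(O\cdot Y)=f(Y)$ for all $O$ and $Y$.*

The penalty may depend on $m,n,r,\gamma$, but not on $X$. It may take the value $+\infty$, so convex constraints are included.

The map $T:X\mapsto\hat M$ in (2) is *nonexpansive*, meaning that $\|T(X)-T(X')\|\le\|X-X'\|$. For an invariant program it is also *equivariant*, meaning that $T(O\cdot X)=O\cdot T(X)$.

## 3 Lower Bounds and Incumbent Approaches

Our lower bounds use only these two properties.

**Theorem 1.** *Let $64r^2/m^2\le\gamma\le10^{-4}$ and $n\ge\gamma^{-1/2}$. Every estimator has risk at least $cr^2/m^2$. Moreover:*

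*(a) Every nonexpansive estimator has risk at least $c\log(1/\gamma)/m^2$.*

*(b) If $n\ge r^2/\gamma$, every nonexpansive equivariant estimator has risk at least $cr^2/(\gamma m^2)$.*

Unlike the $\gamma$-dependent term in (1), these bounds do not decay with $n$. Slice learning without trimming is itself equivariant, so symmetry alone costs nothing.

The idea of the proof is as follows. An accurate estimator must remove the noise lying in a randomly chosen wrong pair of subspaces. In that pair, a fraction $\beta$ of the slices carry noise of size about $\sqrt{\log(1/\beta)}$. We build a second tensor whose signal lies along this noise, on exactly these slices. A nonexpansive map that removes the noise from the first tensor must remove a comparable amount of signal from the second. An equivariant estimator fares worse, because mixing can gather noise energy of order $nr^2$ onto only $\gamma n$ slices.

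### 3.1 Incumbent Approaches

The standard convex penalties for tensors are invariant. They include sums of nuclear norms of unfoldings (Tomioka et al. 2011), the latent norm (Tomioka and Suzuki 2013), the square norm (Mu et al. 2014), and the tensor nuclear norm, whose error was bounded by Raskutti et al. (2019). Their guarantees concern the whole tensor. Theorem 1(b) applies to all of them, with any fixed weights. The sum of the nuclear norms of the individual slices is not invariant, but it shares no information between slices.

Oymak et al. (2015) and Mu et al. (2014) proved lower bounds for combinations of given norms, in recovery from random measurements. Two works on general convex penalties are closer to ours. Bellec (2018) studies the conflict between suppressing noise and biasing large signals, which also drives Theorem 1. Celentano and Montanari (2022) prove gaps between convex and Bayes-optimal estimation in Gaussian regression. Both measure aggregate error. The logarithm in Theorem 1(a) does not appear in aggregate error, as §5 shows.

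Shared subspaces can be estimated at optimal rates by nonconvex iterations (Zhang and Xia 2018, Agterberg 2026). Those results do not address what (2) can achieve.

## 4 Convex Programs for Slice Learning

We regard a slice as a vector in $\mathbb R^m\otimes\mathbb R^m$, and let operators on this space act on tensors slice by slice. For projectors $P$ and $Q$, the map $Y\mapsto PYQ$ is then $P\otimes Q$.

Our programs have three ingredients:

- a compact set $\mathcal R$ of operators $0\preceq\rho\preceq I$, which represent candidate subspaces;
- a closed convex set $\mathcal K\ni0$ of tensors, which may be discarded as noise;
- a shrinkage level $\kappa>0$.

Define

$$\Phi_\rho(G)=\frac1{2\kappa}\operatorname{dist}^2(\rho^{1/2}G,\mathcal K),\qquad\Phi=\max_{\rho\in\mathcal R}\Phi_\rho,$$

and let the penalty $f$ be the convex conjugate of $\Phi$. By Moreau's decomposition, (2) is equivalent to

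$$\hat M=X-\hat G,\qquad\hat G=\operatorname*{argmin}_G\ \tfrac12\|X-G\|^2+\Phi(G).\tag{3}$$

Thus $\hat M$ is the unique tensor satisfying $\hat M\in\partial\Phi(X-\hat M)$. Since $\Phi\ge0=\Phi(0)$, both $\|\hat M\|$ and $\|\hat G\|$ are at most $\|X\|$.

**Relaxing the subspaces:** Let $\mathcal R$ consist of all $\rho\succeq0$ for which there are matrices $0\preceq P,Q\preceq I$, each of trace $r$, such that

$$\rho\preceq P\otimes I,\quad\rho\preceq I\otimes Q,\quad\operatorname{tr}\rho(S\otimes I)=r\operatorname{tr}PS,\quad\operatorname{tr}\rho(I\otimes S)=r\operatorname{tr}QS\tag{4}$$

for all symmetric $S$. This set is convex and contains $P\otimes Q$ for all rank-$r$ projectors $P,Q$. Each of its members has trace $r^2$.

**Program I (invariant):** Take $\mathcal K=\{0\}$ and $\kappa=8r/(m\sqrt\gamma)$. Exchanging the minimum and maximum in (3) gives the following procedure.

> **Algorithm 1: Invariant convex slice learning**
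>
> Input: $X$, $r$, $\kappa$
>
> 1. $\hat\rho\leftarrow\operatorname{argmin}_{\rho\in\mathcal R}\sum_j\langle X^j,(\kappa I+\rho)^{-1}X^j\rangle$
> 2. $\hat M^j\leftarrow\hat\rho(\kappa I+\hat\rho)^{-1}X^j$ for $j=1,\dots,n$
>
> Output: $\hat M$

**Program II (capped):** Take $\kappa=r/m$, and set

$$L=\log(e/\gamma),\qquad B^2=200(r^2+L),\qquad a=\frac L{2(r^2+L)}.$$

For an operator $A$, let $\varphi_A(z)=\exp(\langle z,Az\rangle/2)$. Let $\mathcal K$ be the set of tensors $Z$ such that

$$\max_j\|Z^j\|\le B,\qquad\frac1n\sum_j\varphi_A(Z^j)\le\det(I-A)^{-1/2}\quad\text{for all }0\preceq A\preceq aI.\tag{5}$$

The first condition limits the shrinkage of each slice. The second compares the slices of $Z$ with a standard Gaussian vector $g$, for which $\mathsf E\varphi_A(g)=\det(I-A)^{-1/2}$. It ensures that few slices come near the cap, which leaves room to absorb noise from wrong subspaces.

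Several ingredients have precedents. Program I is a two-sided relative of the multi-task relaxation of Chen et al. (2009). The cap follows the limited translation rules of Efron and Morris (1972), which protect individual coordinates from collective shrinkage. Fitting a dual constraint to the distribution of the noise is the idea behind SLOPE (Bogdan et al. 2015).

### 4.1 Practical Considerations

**Tuning:** Both programs use $r$ and $\gamma$. Theorem 1 allows its estimators the same knowledge.

**Computation:** By Schur complements, Step 1 of Algorithm 1 is a semidefinite program of polynomial size. We do not know an efficient algorithm for Program II.

## 5 Recovery Guarantees for Convex Slice Learning

**Theorem 2.** *There is a universal constant $C$ such that the following holds whenever $64r^2/m^2\le\gamma\le1$ and $n\ge m^C$.*

*(a) Program I has risk at most $Cr^2/(\gamma m^2)$.*

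*(b) Program II has risk at most $C(r^2+\log(1/\gamma))/m^2$. Its MSE is at most $Cr^2/m^2$ throughout $\mathcal M(r,\gamma)$.*

Theorems 1 and 2, together with (1), establish the table in §1.1. We draw three consequences.

**The cost of convexity:** Convexity is free, up to constants, exactly when $\log(1/\gamma)=O(r^2)$. Otherwise the loss is specific to the worst slice, since the MSE of Program II has no logarithm.

**The cost of symmetry:** For fixed $r$ and $\gamma=r/m$, the three rates are $1/m^2$, $(\log m)/m^2$ and $1/m$. When $\gamma$ is of order $r^2/m^2$, every invariant program has risk of at least constant order, as does the estimator that returns zero.

**The need for debiasing:** The proof also shows that multiplying the output of Program I by $1+\kappa$ gives risk $O(r^2/m^2)$. Its excess error is therefore due to shrinkage. By Theorem 1, no convex penalty can in general replace this second step.

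### 5.1 Fewer Slices and Unbalanced Noise

Far fewer slices suffice if the subspaces are not relaxed. **Program III** takes $\mathcal K=\{0\}$ and lets $\mathcal R$ be the set of products $P\otimes Q$ of rank-$r$ projectors. It is invariant. Its penalty is a slice rank analogue of the squared $k$-support norm (Argyriou et al. 2012).

**Theorem 3.** *Let the entries of $\epsilon$ be independent, each with moment generating function at most $e^{t^2/2}$. Suppose that $C(r^2/m^2+r^2/(mn))\le\gamma\le1$. For a choice of $\kappa$ depending only on $m,n,r,\gamma$, Program III has risk at most*

$$\frac C\gamma\left(\frac{r^2}{m^2}+\frac r{mn}\right).$$

The variances need not be balanced in the sense of Farias and Li, and there is no incoherence or condition number assumption.

For Gaussian noise and $\gamma$ in the range of Theorem 1, this shows that the invariant rate is $r^2/(\gamma m^2)$ for every $n\ge\max(m/r,r^2/\gamma)$. Indeed, if the hypothesis of Theorem 3 fails for such an $n$, then that rate is of constant order and the zero estimator attains it.

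## 6 Conclusion

With abundant side information, convexity adds a term of order $\log(1/\gamma)/m^2$ to the minimax error of slice recovery. Convexity combined with invariance multiplies the error by $1/\gamma$. It remains open whether the logarithmic rate can be attained by an efficiently solvable convex program, and how few slices it requires.

## References

Agterberg J (2026) Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Argyriou A, Foygel R, Srebro N (2012) Sparse prediction with the $k$-support norm. *NIPS*.

Bellec PC (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bogdan M, van den Berg E, Sabatti C, Su W, Candès EJ (2015) SLOPE: Adaptive variable selection via convex optimization. *Annals of Applied Statistics* 9(3).

Celentano M, Montanari A (2022) Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50(1).

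Chen J, Tang L, Liu J, Ye J (2009) A convex formulation for learning shared structures from multiple tasks. *ICML*.

Chen Y, Chi Y, Fan J, Ma C, Yan Y (2020) Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization* 30(4).

De Lathauwer L, De Moor B, Vandewalle J (2000) On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM Journal on Matrix Analysis and Applications* 21(4).

Efron B, Morris C (1972) Limiting the risk of Bayes and empirical Bayes estimators, Part II. *Journal of the American Statistical Association* 67.

Farias VF, Li AA (2017) Optimal recovery of tensor slices. *AISTATS*.

Farias VF, Li AA (2019) Learning preferences with side information. *Management Science* 65(7).

Mu C, Huang B, Wright J, Goldfarb D (2014) Square deal: Lower bounds and improved relaxations for tensor recovery. *ICML*.

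Oymak S, Jalali A, Fazel M, Eldar YC, Hassibi B (2015) Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* 61(5).

Raskutti G, Yuan M, Chen H (2019) Convex regularization for high-dimensional multiresponse tensor regression. *Annals of Statistics* 47(3).

Tomioka R, Suzuki T (2013) Convex tensor decomposition via structured Schatten norm regularization. *NIPS*.

Tomioka R, Suzuki T, Hayashi K, Kashima H (2011) Statistical performance of convex tensor decomposition. *NIPS*.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Zhang A, Xia D (2018) Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64(11).

## Appendix

### A. Proof of Theorem 1

Let the estimator $T$ have finite risk $s^2/m^2$. Put $(\beta,d)=(\gamma,r^2)$ for part (b), and $(\beta,d)=(\sqrt\gamma,1)$ otherwise. Let $k=\lceil8\beta n\rceil$, so that $8\beta n\le k\le9\beta n$.

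**A family of tensors.** Let $q=\lfloor m/r\rfloor\ge m/(2r)$. The *inflation* of an $r\times r$ matrix is the $m\times m$ matrix obtained by replacing each entry with a constant $q\times q$ block and padding with zeros.

The $N\times N$ Hartley matrix $H_N=(\cos(2\pi uv/N-\pi/4))_{u,v}$ has entries in $[-1,1]$ and satisfies $H_NH_N^\top=(N/2)I$. Reshape the rows of $H_{r^2}$ into $r\times r$ matrices and inflate them. This gives mutually orthogonal matrices $A_1,\dots,A_{r^2}$ with common norm $\alpha=qr/\sqrt2\ge m/\sqrt8$.

Let $M_0$ have its first $k$ slices equal to the inflation of $H_r$, and all other slices zero. Both unfoldings have

$$\sigma_r^2=kq^2r/2\ge\gamma m^2n/r.$$

Hence $M_0\in\mathcal M(r,\gamma)$. Membership is preserved if the zero slices are replaced by inflations with entries in $[-1,1]$. It is also preserved by $Y\mapsto DYD'$ for diagonal sign matrices $D,D'$.

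**The bound for all estimators.** Let the last slice be the inflation of a matrix with independent uniform entries $\pm1/q$. Estimating it requires estimating $r^2$ independent signs, each observed in standard Gaussian noise. The Bayes error for each sign is a positive constant, so $s^2\ge cr^2$.

**Two coupled problems.** Now let $T$ be nonexpansive. Draw $D,D'$ uniformly and independently of $\epsilon$, and put

$$g_{ji}=\langle\epsilon^j,DA_iD'\rangle/\alpha\qquad(k<j\le n,\ i\le d).$$

Given $D,D'$, these are independent standard Gaussian coordinates of $\epsilon$. Form $\epsilon'$ by resampling them and keeping the orthogonal component. Then $\epsilon'$ is standard Gaussian and independent of $(D,D',g)$, and $\mathsf E\|\epsilon-\epsilon'\|^2\le2nd$.

For a matrix $\Theta=\Theta(g)$ chosen below, define

$$M'^j=DM_0^jD'\quad(j\le k),\qquad M'^j=\sum_i\Theta_{ji}DA_iD'\quad(j>k).$$

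Put $\Delta=M'-M_0$, $e=T(M_0+\epsilon)-M_0$ and $e'=T(M'+\epsilon')-M'$. Nonexpansiveness says that $\|\Delta+e'-e\|^2\le\|\Delta+\epsilon'-\epsilon\|^2$. Expanding gives

$$\langle\Delta,\epsilon-\epsilon'\rangle\le\langle\Delta,e-e'\rangle+\tfrac12\|\epsilon-\epsilon'\|^2.\tag{6}$$

The left side has mean $\alpha\mathsf E\langle\Theta,g\rangle$. Both of our choices of $\Theta$ will satisfy

$$\mathsf E\|M'\|^2\le2km^2,\qquad\mathsf E|\langle\Delta,e'\rangle|\le3kms.\tag{7}$$

Since $M_0$ has $k$ nonzero slices, $\mathsf E|\langle M_0,e\rangle|\le kms$.

To bound $\langle M',e\rangle$, let $\Gamma$ project each slice onto the span of the matrices $DA_iD'$, $i\le r^2$. The sign-flipped block indicators, divided by $q$, form an orthonormal basis of this span. Since $e$ is independent of $D,D'$, averaging over the signs gives

$$\mathsf E\|\Gamma e\|^2\le\mathsf E\|e\|^2/q^2\le ns^2/q^2.$$

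As $M'=\Gamma M'$, the Cauchy–Schwarz inequality yields

$$\mathsf E|\langle M',e\rangle|\le2rs\sqrt{2kn}\le kms,$$

where the last step uses $k/n\ge8r^2/m^2$. Taking expectations in (6), we obtain

$$\alpha\,\mathsf E\langle\Theta,g\rangle\le5kms+nd.\tag{8}$$

**Part (a).** Choose $t$ with $\mathsf P(g_{j1}>t)=k/n$, and let $\Theta_{j1}=\mathbf 1\{g_{j1}>t\}$. Then $M'$ always belongs to $\mathcal M(r,\gamma)$, and it has at most $2k$ nonzero slices in expectation. Conditioning on $M'$ and applying the risk bound slice by slice gives (7).

We have $\alpha\mathsf E\langle\Theta,g\rangle\ge\alpha(n-k)(k/n)t\ge kmt/4$. Also $n\le k/(8\sqrt\gamma)\le km/64$. So (8) gives $5s\ge t/4-1/64$.

Since $k/n\le9\sqrt\gamma\le\gamma^{1/4}\le0.1$, we have $t\ge1$ and $t^2\ge c\log(1/\gamma)$. This proves (a).

**Part (b).** Here $k\ge8d$. Let $h=\lfloor k/d\rfloor\ge k/(2d)$ and

$$\Theta=\sqrt h\,g(g^\top g)^{-1/2}.$$

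Let $\Theta_0$ be an $(n-k)\times d$ matrix in which each standard basis vector of $\mathbb R^d$ occurs as a row $h$ times, and all other rows vanish. Both matrices have Gram matrix $hI$, so $\Theta=O\Theta_0$ for an orthogonal matrix $O=O(g)$. Extend $O$ by the identity on the first $k$ slices.

Then $O\cdot M_0=M_0$ and $M'=O\cdot M''$, where $M''$ is built from $\Theta_0$ in the same way. The tensor $M''$ belongs to $\mathcal M(r,\gamma)$ and has at most $2k$ nonzero slices.

Given $(D,D',g)$, the noise $O^\top\cdot\epsilon'$ is standard Gaussian. By equivariance, $O^\top\cdot e'$ is the error of $T$ at $M''$ under this noise. Since $\langle\Delta,e'\rangle=\langle M''-M_0,O^\top\cdot e'\rangle$, we obtain (7).

Gordon's inequality gives $\mathsf E\sigma_d(g)\ge\sqrt{n-k}-\sqrt d\ge\sqrt n/2$. Therefore

$$\alpha\mathsf E\langle\Theta,g\rangle=\alpha\sqrt h\,\mathsf E\|g\|_*\ge mr\sqrt{kn}/8.$$

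Since $k/n\ge512r^2/m^2$, we also have $nd\le mr\sqrt{kn}/22$. Thus (8) gives $s\ge cr\sqrt{n/k}\ge cr/(3\sqrt\gamma)$. ∎

### B. Proof of Theorem 2

We treat both programs together, with $B=0$ for Program I. Let $P_0,Q_0$ project onto the column spaces of $M_{(1)},M_{(2)}$. Put

$$\Pi=P_0\otimes Q_0,\qquad\xi=\Pi^\perp\epsilon,\qquad\lambda^2=\gamma m^2n/r,\qquad\tau(\rho)=\operatorname{tr}\rho\Pi^\perp.$$

The hypotheses give $m\ge8$, $\lambda\ge8\sqrt{nr}$ and $1/m\le\kappa\le1$.

We first solve the problem with $\Pi$ known. We then show that every maximizing $\rho$ in (3) is close to $\Pi$, and deduce a bound for each slice.

#### B.1 The oracle problem

Let $Z$ be the projection of $\Pi X$ onto $\mathcal K$, and set

$$Y=\frac{\Pi X-Z}{1+\kappa},\qquad G_0=X-Y=Z+\kappa Y+\xi.$$

For $0\preceq R\preceq I$ and $0\preceq A\preceq aI$, we have

$$\det(I-RAR)=\det(I-A^{1/2}R^2A^{1/2})\ge\det(I-A).\tag{9}$$

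Hence $R\mathcal K\subseteq\mathcal K$, and in particular $Z=\Pi Z$.

The point $\Pi G_0=Z+\kappa Y$ also projects to $Z$. It follows that $\nabla\Phi_\Pi(G_0)=Y$ and $2\kappa\Phi_\Pi(G_0)=\kappa^2\|Y\|^2$. Therefore $G_0$ minimizes $\frac12\|X-G\|^2+\Phi_\Pi(G)$, and $\|G_0\|\le\|X\|$. Note that $(Y,Z)$ is independent of $\xi$.

Differentiating (5) at $A=0$ gives $\sum_j\langle Z^j,AZ^j\rangle\le n\operatorname{tr}A$ for all $A\succeq0$. Taking $A=\Pi$, $xx^\top\otimes Q_0$ and $P_0\otimes xx^\top$ yields

$$\|Z\|^2\le nr^2,\qquad\|Z_{(i)}\|_{\rm op}\le\sqrt{nr}.\tag{10}$$

For Program I these bounds are trivial.

#### B.2 Other subspaces do worse

**Lemma 1.** *With probability at least $1-e^{-\sqrt n}$, we have $\|X\|\le3m\sqrt n$ and, for all $\rho\in\mathcal R$,*

$$2\kappa\big(\Phi_\rho(G_0)-\Phi_\Pi(G_0)\big)\le-\frac{\gamma n\,\tau(\rho)}{64}+\frac n{m^{20}}.\tag{11}$$

*Proof.* Write $\mathrm{poly}$ for quantities bounded by a universal power of $m$. Call an event *likely* if it fails with probability at most $\exp(\mathrm{poly}-n/\mathrm{poly})$. An intersection of $\exp(\mathrm{poly})$ likely events is likely. For $n\ge m^C$ with $C$ large, it suffices to show that the event in the lemma is likely. Let $\eta=m^{-C'}$, with $C'$ fixed at the end.

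By Gaussian concentration, it is likely that $\|X\|\le3m\sqrt n$ and that $\|(\Pi\epsilon)_{(i)}\|_{\rm op}\le3\sqrt{nr}$ for $i=1,2$. Condition on a value of $\Pi\epsilon$ satisfying the latter bounds. Then $\|Y\|\le2m\sqrt n$, and (10) gives

$$\sigma_r(Y_{(i)})\ge\frac{\lambda-4\sqrt{nr}}{1+\kappa}\ge\frac\lambda4.$$

Fix $\rho\in\mathcal R$, and write $R=\rho^{1/2}$ and $\tau=\tau(\rho)$. For Program I put $\chi_j=0$. For Program II put

$$\chi_j=\mathbf 1\{\|Z^j\|\le B/2,\ \|R\xi^j\|\le B/2\}.$$

We compare $RG_0$ with the tensor $Z'$ whose slices are $Z'^j=R(Z^j+\chi_j\xi^j)$.

*Step 1: It is likely that $Z'/(1+2\eta)\in\mathcal K$.* Only Program II needs an argument. By construction $\|Z'^j\|\le B$.

Fix $0\preceq A\preceq aI$. Since $\varphi_A$ is convex and $\chi_j$ is an even function of $\xi^j$,

$$\mathsf E\varphi_A(Z'^j)\le\mathsf E\varphi_{RAR}(Z^j+\xi^j).$$

For $z$ in the range of $\Pi$, Gaussian integration gives $\mathsf E\varphi_{RAR}(z+\xi^j)=\omega\varphi_{A'}(z)$. Here $\omega$ does not depend on $z$, and $A'=\Pi A'\Pi$ is determined by

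$$\|z\|^2-\langle z,A'z\rangle=\min_{x:\,\Pi x=z}\langle x,(I-RAR)x\rangle.$$

The minimum lies between $(1-a)\|z\|^2$ and $\|z\|^2$, so $0\preceq A'\preceq aI$. We may therefore apply (5) to $Z$ and $A'$. With $g$ standard Gaussian, (9) then gives

$$\frac1n\sum_j\mathsf E\varphi_A(Z'^j)\le\omega\,\mathsf E\varphi_{A'}(g)=\mathsf E\varphi_{RAR}(g)\le\det(I-A)^{-1/2}.$$

To remove the expectation, let $A\ne0$ and $U=A/\operatorname{tr}A$. Then

$$\frac{\varphi_A(z)-1}{\operatorname{tr}A}=\frac{\langle z,Uz\rangle}2\int_0^1\varphi_{tA}(z)\,dt.$$

For $\|z\|\le B$ we have $\varphi_{tA}(z)\le e^{50L}\le m^{100}$. The displayed function is therefore bounded by $\mathrm{poly}$ and is $\mathrm{poly}$-Lipschitz in $(U,A)$. Apply Hoeffding's inequality on a net of $\exp(\mathrm{poly})$ such pairs. It is then likely that, for all $A$,

$$\frac1n\sum_j\varphi_A(Z'^j)-1\le\det(I-A)^{-1/2}-1+\eta\operatorname{tr}A\le(1+2\eta)\big(\det(I-A)^{-1/2}-1\big).$$

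The last step uses $\det(I-A)^{-1/2}-1\ge\frac12\operatorname{tr}A$. Since $\varphi_A$ is convex and $\varphi_A(0)=1$, the claim follows.

*Step 2: The distance to $Z'$.* We have

$$\|RG_0-Z'\|^2=\kappa^2\|RY\|^2+2\kappa\sum_j(1-\chi_j)\langle\rho Y^j,\xi^j\rangle+\sum_j(1-\chi_j)\|R\xi^j\|^2.$$

The terms of the first sum are independent and symmetric. Each is bounded in absolute value by a Gaussian of variance at most $\|Y^j\|^2$. The sum is therefore sub-Gaussian with variance proxy $\|Y\|^2$.

The terms of the second sum are independent, with sub-exponential norms $O(r^2)$. Let $N$ be the mean of this sum. By the sub-Gaussian and Bernstein inequalities, it is likely that

$$\|RG_0-Z'\|^2\le\kappa^2\|RY\|^2+N+\eta n.\tag{12}$$

*Step 3: The signal lost exceeds $N$.* Take $P,Q$ as in (4), and let $d_1=\operatorname{tr}PP_0^\perp$ and $d_2=\operatorname{tr}QQ_0^\perp$. Since $\Pi^\perp\preceq P_0^\perp\otimes I+I\otimes Q_0^\perp$, we have $\tau\le r(d_1+d_2)$.

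From $\rho\preceq P\otimes I$ and $\operatorname{tr}(I-P)P_0=d_1$, we get

$$\|Y\|^2-\|RY\|^2\ge\operatorname{tr}(I-P)Y_{(1)}Y_{(1)}^\top\ge\lambda^2d_1/16.$$

The same bound holds with $d_2$. Consequently

$$\kappa^2\big(\|Y\|^2-\|RY\|^2\big)\ge\frac{\kappa^2\lambda^2\tau}{32r}.\tag{13}$$

For Program I, the right side of (13) is $2n\tau$, while $N=n\tau$.

For Program II, the right side is $\gamma n\tau/32$. To bound $N$, put $p=\exp(ar^2-aB^2/8)\le e^{-12L}$. Since $a\le1/2$, both $\det(I-a\Pi)^{-1/2}$ and $\det(I-a\rho)^{-1/2}$ are at most $e^{ar^2}$.

Markov's inequality applied to (5) with $A=a\Pi$ shows that at most $pn$ slices have $\|Z^j\|>B/2$. Applied to $\varphi_{a\rho}(\xi^j)$, it gives $\mathsf P(\|R\xi^j\|>B/2)\le p$. Also $\mathsf E\|R\xi^j\|^2=\tau$ and $\mathsf E\|R\xi^j\|^4\le3\tau^2$. By Cauchy–Schwarz,

$$N\le n\tau\big(p+\sqrt{3p}\big)\le\gamma n\tau/64.$$

For both programs, then, the right side of (13) exceeds $N$ by at least $\gamma n\tau/64$.

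*Step 4: Uniformity.* Replacing $Z'$ by $Z'/(1+2\eta)$ changes the left side of (12) by at most $\eta n\cdot\mathrm{poly}$. For a fixed $\rho$, it is therefore likely that (11) holds with last term $\eta n\cdot\mathrm{poly}$.

Apply this on an $\eta$-net of $\{\rho^{1/2}:\rho\in\mathcal R\}$, which can be chosen of size $\exp(\mathrm{poly})$. When $\|X\|\le3m\sqrt n$, both $\operatorname{dist}^2(RG_0,\mathcal K)$ and $n\tau(R^2)$ are $(n\cdot\mathrm{poly})$-Lipschitz in $R$. The bound thus extends to all $\rho$. The powers of $m$ multiplying $\eta n$ do not depend on $C'$, so a large $C'$ gives (11). ∎

#### B.3 The error on each slice

Work on the event of Lemma 1. The objective in (3) dominates the oracle objective, which is strongly convex and minimized at $G_0$. At $G_0$, the two objectives differ by at most $n/(2\kappa m^{20})$. Hence

$$\|\hat M-Y\|^2=\|\hat G-G_0\|^2\le n/m^{19}.\tag{14}$$

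Call $\rho$ *active* if $\Phi_\rho(\hat G)=\Phi(\hat G)$. An active $\rho$ satisfies $\Phi_\rho(\hat G)\ge\Phi_\Pi(\hat G)$. Each function $2\kappa\Phi_\rho$ is $2\|X\|$-Lipschitz on the ball of radius $\|X\|$. So (11) and (14) give

$$\gamma\tau(\rho)/64\le m^{-20}+12m^{-17/2}.$$

Since $\gamma\ge64/m^2$ and $m\ge8$, this implies $\tau(\rho)\le1/(8m^4)$.

Now $\|\rho-\Pi\|^2\le2\tau(\rho)$ and $\|\Pi^\perp\rho^{1/2}\|^2=\tau(\rho)$. For active $\rho$, both norms are therefore at most $\delta=\kappa/(2m)$.

By Danskin's theorem, $\hat M\in\partial\Phi(\hat G)$ is a convex combination of the gradients

$$\nabla\Phi_\rho(\hat G)=\kappa^{-1}\big(\rho\hat G-\rho^{1/2}Z_\rho\big)$$

at active $\rho$, where $Z_\rho$ is the projection of $\rho^{1/2}\hat G$ onto $\mathcal K$. Thus, for every $j$,

$$\kappa\hat M^j=\bar\rho\,\hat G^j-z^j,\qquad\|\bar\rho-\Pi\|\le\delta,\quad\|z^j\|\le B,\quad\|\Pi^\perp z^j\|\le\delta B.\tag{15}$$

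Write $e^j=\hat M^j-M^j$, so that $\hat G^j=\epsilon^j-e^j$. Then (15) becomes

$$(\kappa I+\Pi)e^j=\big[\Pi\epsilon^j-\kappa M^j-\Pi z^j\big]+\big[(\bar\rho-\Pi)(\epsilon^j-e^j)-\Pi^\perp z^j\big].$$

The first bracket lies in the range of $\Pi$, where $(\kappa I+\Pi)^{-1}$ has norm at most $1$. On the second bracket we use the bound $1/\kappa$. After absorbing the term $\|e^j\|/(2m)$, we obtain

$$\|e^j\|\le2\|\Pi\epsilon^j\|+2\kappa m+3B+\|\epsilon^j\|/m.$$

Off the event of Lemma 1, we use $\|e^j\|\le\|X\|+m$. By Cauchy–Schwarz, this contributes $O(m^2ne^{-\sqrt n/2})=O(1)$ to the second moment. Therefore

$$\mathsf E\|e^j\|^2\lesssim r^2+\kappa^2m^2+B^2,$$

which gives both risk bounds.

The MSE bound for Program II follows from (10), (14) and the identity $(1+\kappa)(Y-M)=\Pi\epsilon-Z-\kappa M$.

Finally, for Program I, (15) gives $\|(1+\kappa)\hat M^j-\Pi X^j\|\le\|\hat G^j\|/m$. This proves the debiasing claim in §5. ∎

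### C. Proof of Theorem 3

We find a fixed point of orthogonal iteration (De Lathauwer et al. 2000) and certify that it yields the solution of the convex program. Chen et al. (2020) use a related passage from nonconvex to convex solutions in matrix completion.

Keep $P_0,Q_0,\lambda$ from Appendix B. For a large constant $C_1$, let

$$w=C_1\sqrt{m+nr},\qquad\nu=C_1\sqrt{r(m+n)}.$$

The hypothesis on $\gamma$ ensures that $\lambda\ge112\nu\ge112w$. We take $\kappa=112w/\lambda\le1$.

**Lemma 2.** *With probability at least $1-Ce^{-(m+n)}$, the following hold.*

*(i) $\|(\epsilon Q_0)_{(1)}\|_{\rm op}$ and $\|(P_0\epsilon)_{(2)}\|_{\rm op}$ are at most $w$.*

*(ii) $\|(\epsilon Q)_{(1)}\|_{\rm op}$ and $\|(Q\epsilon)_{(2)}\|_{\rm op}$ are at most $\nu$ for all projectors $Q$ of rank at most $2r$.*

*(iii) $\langle\epsilon,Y\rangle\le w(\|Y_{(1)}\|_*+\|Y_{(2)}\|_*)$ for all $Y\in\mathrm{Slice}(r)$.*

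*Proof.* Part (i) is the usual net bound on spheres in dimensions $m$ and $nr$.

Next consider the unit tensors whose two unfoldings have ranks at most $u$ and $v$. Covering the two orthonormal factors and the core gives an $\eta$-net of size $(C/\eta)^{m(u+v)+nuv}$. Apply the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6) and take a union bound over $u,v$. With the stated probability, every $Y$ with unfolding ranks at most $u,v$ satisfies

$$\langle\epsilon,Y\rangle\lesssim\sqrt{m(u+v)+nuv}\ \|Y\|.\tag{16}$$

Taking $(u,v)=(1,2r)$ and $(2r,1)$ gives (ii).

For (iii), let $s_i=\sigma_i(Y_{(1)})+\sigma_i(Y_{(2)})$. Let $P_k,Q_k$ project onto the leading $\min(k,r)$ left singular vectors of the two unfoldings, and put $Y_k=P_kYQ_k$. Then $\|Y_1\|\le s_1$. The difference $Y_{2k}-Y_k$ lies in $\mathrm{Slice}(\min(2k,r))$, and its norm is at most $\|Y-Y_k\|\le(\sum_{i>k}s_i^2)^{1/2}$.

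Let $k,l$ range over powers of two. By (16),

$$\frac{\langle\epsilon,Y\rangle}{\sqrt{m+nr}}\lesssim s_1+\sum_k\sqrt k\sum_{l\ge k}\sqrt l\,s_l\lesssim\sum_ll\,s_l\lesssim\sum_{i\ge1}s_i.\qquad∎$$

**Lemma 3.** *Let $A$ be a matrix of rank $r$ with $\sigma_r(A)\ge\mu$. Let $P_A,Q_A$ project onto its column and row spaces. Every $A'$ of rank at most $r$ satisfies*

$$\|P_A^\perp A'Q_A^\perp\|_*\le\|A'-A\|^2/(2\mu).$$

*Proof.* Let $N=P_A^\perp NQ_A^\perp$ have operator norm at most $\mu$. By the Eckart–Young theorem, $A$ is a best rank-$r$ approximation of $A+N$. Thus $\|N\|^2\le\|A+N-A'\|^2$, which rearranges to $2\langle N,A'\rangle\le\|A'-A\|^2$. Now maximize over $N$. ∎

**A fixed point.** Work on the event of Lemma 2, and let $\theta=8w/\lambda\le1/14$. Consider pairs $(P,Q)$ of rank-$r$ projectors within operator distance $\theta$ of $P_0$ and $Q_0$, respectively. Writing their ranges as graphs over the ranges of $P_0$ and $Q_0$ identifies this set with a product of two closed operator-norm balls.

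For such a pair, $Q-Q_0$ has rank at most $2r$. Hence

$$\|(\epsilon Q)_{(1)}\|_{\rm op}\le w+\nu\theta\le2w,\qquad\sigma_r((MQ)_{(1)})\ge\lambda\sqrt{1-\theta^2}\ge\lambda/2.$$

The matrix $(XQ)_{(1)}$ therefore has a gap after its $r$th singular value. The projector $P'$ onto its leading $r$ left singular vectors depends continuously on $Q$.

Since $\sigma_{r+1}((XQ)_{(1)})\le2w$, we have $\|P'^\perp(MQ)_{(1)}\|_{\rm op}\le4w$. It follows that $\|P'-P_0\|_{\rm op}\le\theta$. Define $Q'$ from $(PX)_{(2)}$ in the same way. By Brouwer's theorem, the map $(P,Q)\mapsto(P',Q')$ has a fixed point, which we now call $(P,Q)$.

**The certificate.** Put $Y=PXQ/(1+\kappa)$ and $E=X-PXQ$. Both unfoldings of $Y$ have $\sigma_r\ge\lambda/8$. Fix $Y'\in\mathrm{Slice}(r)$, and let $b=4\|Y'-Y\|^2/\lambda$. We bound $\langle E,Y'\rangle$ block by block.

At the fixed point, $(PXQ)_{(1)}$ is the rank-$r$ truncation of $(XQ)_{(1)}$. The remainder $(P^\perp XQ)_{(1)}$ has operator norm at most $2w$. Its row and column spaces are orthogonal to those of $Y_{(1)}$. Lemma 3 gives $\langle P^\perp XQ,Y'\rangle\le2wb$. Symmetrically, $\langle PXQ^\perp,Y'\rangle\le2wb$.

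Lemma 3 also shows that both unfoldings of $P^\perp Y'Q^\perp$ have nuclear norm at most $b$. Moreover,

$$\|(P^\perp M)_{(1)}\|_{\rm op}\le2\|(P^\perp MQ)_{(1)}\|_{\rm op}\le8w.$$

Together with Lemma 2(iii), this gives $\langle P^\perp XQ^\perp,Y'\rangle\le10wb$. Adding the three bounds,

$$\langle E,Y'\rangle\le14wb=\tfrac\kappa2\|Y'-Y\|^2.\tag{17}$$

For Program III,

$$\Phi(G)=\max_{Y'\in\mathrm{Slice}(r)}\ \langle G,Y'\rangle-\tfrac\kappa2\|Y'\|^2.$$

At $G=X-Y=\kappa Y+E$, the expression being maximized equals

$$\tfrac\kappa2\|Y\|^2+\langle E,Y'\rangle-\tfrac\kappa2\|Y'-Y\|^2.$$

By (17) and $\langle E,Y\rangle=0$, the maximum is attained at $Y'=Y$. Hence $Y\in\partial\Phi(X-Y)$, and so $\hat M=Y$.

**The error.** For each $j$, the formula $\hat M^j=PX^jQ/(1+\kappa)$ gives

$$\|\hat M^j-M^j\|\le(\kappa+2\theta)m+\|P_0\epsilon^jQ_0\|+2\theta\|\epsilon^j\|.$$

The second moment of the right side is $O(r^2+m^2w^2/\lambda^2)$. As in B.3, the failure event contributes $O(1)$. Since $w^2/\lambda^2=C_1^2\gamma^{-1}\big(r^2/m^2+r/(mn)\big)$, the theorem follows. ∎
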